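# Branch-Width Governs Inference in Probabilistic Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gotovos, Hassani, and Krause bounded the mixing time of the Gibbs sampler on $p(S)\propto\exp(\beta F(S))$ by an exponential in $\zeta_F$, the distance of $F$ to modularity. For submodular and supermodular $F$, this quantity is the *maximum* cut of a connectivity function. We ask what inference costs when only the cuts of one binary tree over the $n$ elements are small, say at most $w$. Dynamic programming does not apply, and the Gibbs sampler can need $n^{\Omega(\beta w)}$ steps. We prove that, given the tree, a particle sampler needs only $\mathcal O(n^2e^{2\beta w}\log(1/\epsilon))$ evaluations of $F$, and we give a similar bound for the partition function. These bounds hold for all set functions, and in that generality no algorithm can improve the constant $2$ in the exponent. We also show that the width is unavoidable. For every matroid-like connectivity function, inference in the log-submodular models that it dominates requires a number of queries exponential in its branch-width.

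## 1 Introduction

For graphical models, the cost of inference is largely explained by treewidth. The junction tree algorithm is exponential in this parameter and polynomial in the model size, and there is strong evidence that the dependence cannot be avoided [8, 20]. Probabilistic submodular models [10] fall outside this theory. They are specified by a black-box set function $F$ in which, typically, all variables interact, so their treewidth is $n-1$.

Gotovos et al. [13] proposed a parameter suited to black-box models,

$$\zeta_F:=\max_{A,B\subseteq V}|F(A)+F(B)-F(A\cup B)-F(A\cap B)|,$$

and proved a mixing bound for the Gibbs sampler that is exponential in $\beta\zeta_F$. However, $\zeta_F$ adds up over independent parts of a model, so it can be of order $n$ even for $n/2$ independent pairs. The reason is that $\zeta_F$ measures the interaction across the worst bipartition of the ground set, whereas an algorithm may choose which bipartitions to use.

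In this paper, we ask whether black-box models have a counterpart of the junction tree algorithm. We show that they do, and that the role of treewidth is taken by the branch-width of the function whose maximum is $\zeta_F$. The algorithm is a version of divide-and-conquer sequential Monte Carlo [18]. Our contributions are an analysis in which the width is paid for once, rather than once per level of the tree, and lower bounds that hold against all algorithms. As an application, we obtain a fixed-parameter approximation scheme for the Tutte polynomial of an arbitrary matroid of bounded branch-width, at any point $x,y>1$.

## 2 Problem Setup

Let $V$ be a ground set of size $n\ge2$, and let $F:2^V\to\mathbb R$ be accessible through value queries. We call $F$ submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$, supermodular if $-F$ is submodular, and modular if it is both. For $\beta>0$, we write

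$$W(S):=\exp(\beta F(S)),\qquad Z:=\sum_{S\subseteq V}W(S),\qquad p(S):=W(S)/Z.$$

Arithmetic on function values and draws from explicit distributions are treated as exact.

**Connectivity** For $P\subseteq V$, let $\bar P:=V\setminus P$. We measure the interaction across the cut $(P,\bar P)$ by

$$\lambda_F(P):=\max_{x,x'\subseteq P,\ y,y'\subseteq\bar P}\big|F(x\cup y)+F(x'\cup y')-F(x'\cup y)-F(x\cup y')\big|.\tag{1}$$

This is the largest change in $F(A)+F(B)$ when $A$ and $B$ exchange their parts inside $P$. Adding a modular function to $F$ does not change it.

**Lemma 1.** *For any $F$, we have $\zeta_F\le\max_P\lambda_F(P)\le2\zeta_F$. If $F$ is submodular or supermodular, then*

$$\lambda_F(P)=|F(P)+F(\bar P)-F(V)-F(\varnothing)|\qquad\text{and}\qquad\zeta_F=\max_P\lambda_F(P).$$

In the second case, $\lambda_F$ is a *connectivity function*: it is submodular, invariant under complements, and zero on $\varnothing$. We call a connectivity function *unit* if it is integer-valued and at most $1$ on singletons. The connectivity function of any matroid is unit.

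**Width** A *tree* on $V$ is a rooted binary tree of subsets of $V$. Its root is $V$, its leaves are the singletons, and each of its $n-1$ internal nodes is the disjoint union of its two children. The *width* of a tree is the maximum of $\lambda_F$ over its nodes, and the *branch-width* $\mathrm{bw}(\lambda_F)$ is the smallest width of a tree. The *linear width* $\mathrm{lw}(\lambda_F)$ is the minimum, over orderings of $V$, of the maximum of $\lambda_F$ over prefixes.

**Example model** Let $T$ be a complete binary tree on $V$, and consider the hierarchical diversity function $F(S)=\sum_{Q\in T}\min\{|S\cap Q|/|Q|,\,1/2\}$, which is submodular. Every pair of elements interacts, and a cut that separates all sibling leaves shows that $\zeta_F\ge n/4$. For a node $P$, however, only the strict ancestors $Q$ contribute to $\lambda_F(P)$, each by $|P|/|Q|$. Hence $T$ has width less than $1$.

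**Approximate inference** Small width does not make exact inference tractable. A strictly submodular function with tiny $\zeta_F$ stays submodular when any one of its $2^n$ values is slightly perturbed, and every such perturbation changes $Z$. We therefore aim to sample from $p$ and to estimate $Z$. Conditioning on $C\subseteq S\subseteq D$ cannot increase (1), so a sampler also yields additive estimates of conditional marginals.

For lower bounds, we say that a randomized algorithm *performs inference* on a class of functions if it accomplishes one of two tasks throughout the class: estimating $Z$ within a factor $2$ with probability $2/3$, or sampling within total variation distance $1/3$ of $p$.

## 3 Sampling and Mixing Times

**The Gibbs sampler** One step of the Gibbs sampler picks a uniformly random element and resamples its membership conditionally on the rest. For any chain, $t_{\rm mix}(\epsilon)$ denotes the number of steps needed to come within total variation distance $\epsilon$ of stationarity from the worst initial state.

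**The tree sampler** For $x\subseteq P$ and $Y\subseteq\bar P$, define

$$\pi_P(x\mid Y):=\frac{W(x\cup Y)}{\sum_{x'\subseteq P}W(x'\cup Y)},\qquad \pi_P:=\pi_P(\cdot\mid\varnothing),\qquad Z_P:=\sum_{x\subseteq P}W(x).$$

If $P$ has children $P_1,P_2$, we write $x_j:=x\cap P_j$ and $g_P(x):=W(x)/(W(x_1)W(x_2))$.

Algorithm 1 stores $N$ sets at each internal node. It forms them by joining sets drawn from the two children, and weights them by $g_P$. The first $r$ slots hold prescribed sets, and we call the other slots *free*. A run makes $\mathcal O(nN)$ queries.

---
**Algorithm 1** Tree sampler

---
**Input:** Tree $T$, number of slots $N$, retained sets $\mathbf S=(S_1,\dots,S_r)$ with $r\le N$

1. For each leaf $P$, set $\hat\pi_P\leftarrow\pi_P$ and $\hat Z_P\leftarrow Z_P$.
2. For each internal node $P$, after its children $P_1,P_2$:
   - For $i\le r$, set $X_P^i\leftarrow S_i\cap P$.
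   - For $r<i\le N$, set $X_P^i$ to the union of fresh independent draws from $\hat\pi_{P_1}$ and $\hat\pi_{P_2}$.
   - Let $\hat\pi_P$ select slot $i$ with probability proportional to $g_P(X_P^i)$ and return $X_P^i$.
   - Set $\hat Z_P\leftarrow\hat Z_{P_1}\hat Z_{P_2}\cdot\frac1N\sum_{i=1}^N g_P(X_P^i)$.
3. Return $\hat Z:=\hat Z_V$ and a draw from $\hat\pi_V$.

---

With $r=0$, the algorithm estimates $Z$. With $r=1$, it defines a Markov chain of particle Gibbs type [2], which retains the current state and moves to the returned set. We call this the *tree chain*, and denote its transition matrix by $K$. The case $r=2$ appears only in the analysis. We write $\mathbb E^{\mathbf S}$ for expectations when $\mathbf S$ is retained, and $\mathbb E$ when nothing is retained.

## 4 Theoretical Results

We first record what width implies for the Gibbs sampler. The canonical paths of [13] only exchange prefixes of one ordering, which gives the following bound. The same observation underlies earlier results for spin systems [5] and for graph and matroid polynomials [6].

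**Proposition 1.** *For any $F$, the Gibbs sampler satisfies*

$$t_{\rm mix}(\epsilon)\le2n^2\exp(\beta\,\mathrm{lw}(\lambda_F))\log\frac1{\epsilon\,p_{\min}},$$

*where $p_{\min}:=\min_Sp(S)$. Moreover, $\mathrm{lw}(\lambda_F)\le\mathrm{bw}(\lambda_F)\log_2n$.*

By Lemma 1, this contains both parts of [13, Theorem 1]. For branch-width $w$, it gives a polynomial whose degree grows with $\beta w$. The growth is unavoidable for this chain: the Ising model on a ternary tree has constant branch-width, and its mixing time is $n^{\Omega(\beta)}$ for large $\beta$ [5].

### 4.1 Inference at bounded branch-width

Our main result removes the width from the degree of the polynomial.

**Theorem 1.** *Let $F$ be any set function, and let $T$ be a tree of width at most $w$.*

*(a) For $N=\lceil2ne^{2\beta w}\rceil$, the tree chain is reversible with respect to $p$, and $K(S,S')\ge p(S')/e$ for all $S,S'$. Hence $t_{\rm mix}(\epsilon)\le\lceil e\log(1/\epsilon)\rceil$, and each step makes $\mathcal O(n^2e^{2\beta w})$ queries.*

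*(b) For $\epsilon\in(0,1)$, $r=0$, and $N=\lceil8ne^{2\beta w}/\epsilon^2\rceil$, the estimate $\hat Z$ is unbiased, and $|\hat Z-Z|\le\epsilon Z$ with probability at least $3/4$.*

The bounds depend neither on $p_{\min}$ nor on the depth of the tree, and they remain polynomial for $\beta w=\mathcal O(\log n)$. For two broad families, the tree need not be supplied.

**Corollary 1.** *Let $w=\mathrm{bw}(\lambda_F)$. Without being given a tree, one can sample within distance $\epsilon$ of $p$, and estimate $Z$ within a factor $1\pm\epsilon$ with probability $2/3$,*

*(a) in time $\exp(\mathcal O((1+\beta)w))\operatorname{poly}(n,1/\epsilon)$, if $F$ is an integer-valued submodular or supermodular function plus any modular function;*

*(b) in time $\exp(\mathcal O(\beta^2w^2))\operatorname{poly}(n,L,1/\epsilon)$, if $F(S)=m(S)\pm\sum_{\ell=1}^L\max_{v\in S}a_{v,\ell}$, where $m$ is modular, the real weights $a_{v,\ell}\ge0$ are given, and an empty maximum is $0$.*

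For example, the Tutte polynomial of a matroid with rank function $\operatorname{rk}$ is

$$\sum_{S\subseteq V}(x-1)^{\operatorname{rk}(V)-\operatorname{rk}(S)}(y-1)^{|S|-\operatorname{rk}(S)}.$$

For fixed $x,y>1$, part (a) approximates it from a rank oracle in time $2^{\mathcal O(w)}\operatorname{poly}(n,1/\epsilon)$.

**Proof outline of Theorem 1** Merging two exact samplers by rejection loses a factor $e^{\mathcal O(\beta w)}$ per level, which again gives $n^{\mathcal O(\beta w)}$ on a balanced tree. We avoid this by tracking a different quantity. As in the analysis of sequential particle methods [3, 17], a change of measure reduces both claims to bounding how much the retained sets can inflate $\hat Z$.

**Lemma 2.** *For any $r$ retained sets, $\mathbb E^{\mathbf S}[\hat Z]\le\kappa_r^{\,n-1}Z$, where $\kappa_r:=1+r(e^{2\beta w}-1)/N$.*

We prove by induction that the inflation produced below a node $P$ is small under *every* configuration outside $P$. Bounds of this form for two children can be multiplied without loss, even though the children are dependent. The factor $e^{2\beta w}$ then enters only through the retained slots, where it is divided by $N$. The full proof is in Appendix B.

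### 4.2 Lower bounds

We next show that the exponents in Proposition 1 and Theorem 1 are optimal among all algorithms.

**Theorem 2.** *Let $\beta w$ be sufficiently large.*

*(a) For some $n=\mathcal O((\beta w)^2)$ and some tree $T$, inference on the set functions for which $T$ has width at most $w$ requires $\Omega(e^{2\beta w}/n)$ queries.*

*(b) For some $n=\mathcal O(\beta w)$, inference on the set functions for which every ordering has width at most $w$ requires $\Omega(e^{\beta w})$ queries.*

The hard functions in this theorem are not submodular. The next result applies to submodular functions and to every unit connectivity structure, at the price of an unspecified constant in the exponent.

**Theorem 3.** *For every $\beta>0$, there are $c_\beta,C_\beta>0$ with the following property. Let $\lambda$ be any unit connectivity function with $\mathrm{bw}(\lambda)\ge C_\beta$. Then inference on the submodular functions $F$ with $\lambda_F\le\lambda$ requires at least $\exp(c_\beta\,\mathrm{bw}(\lambda))$ queries.*

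Theorem 1 handles the same class with $\mathcal O(n^2\exp(2\beta\,\mathrm{bw}(\lambda)))$ queries. Thus, at any fixed temperature, a family of such classes has polynomial query complexity *if and only if* its branch-width is $\mathcal O(\log n)$.

Finally, for the Gibbs sampler on log-supermodular models, large width is an obstruction for each individual function, once a suitable modular term is added.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $F$ be supermodular, with $\lambda_F$ unit and $w=\mathrm{bw}(\lambda_F)\ge3$. Then there is a modular $m$ such that, for all $\beta$, the Gibbs sampler for $F+m$ has*

$$t_{\rm mix}(1/4)\ge2^{-n-2}\exp(c\beta\sqrt w).$$

Together with Proposition 1, this places the growth rate of $\log t_{\rm mix}$ as $\beta\to\infty$, under the worst modular term, between $c\sqrt w$ and $w\log_2n$.

**Proof outline of Theorems 2–4** For Theorem 2(a), we hide a key in each of several blocks, and reward every correct key except the first. Each cut of the tree carries only one reward, but an algorithm sees nothing until it guesses two keys at once.

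The other two proofs start from a *well-linked* set, that is, a set $U$ such that

$$\lambda(P)\ge\min\{|U\cap P|,|U\setminus P|\}\quad\text{for all }P.\tag{2}$$

Large branch-width guarantees a large such set [21]. For Theorem 3, we place on $U$ a submodular function with a hidden bisection, following the method of [12]. For Theorem 4, we use $U$ to find a modular term under which every path from $\varnothing$ to $V$ passes through a set of low value. Appendix C has the details.

## 5 Further Related Work

Apart from $\zeta_F$, the conditions for rapid mixing in [13] and in the work of Rebeschini and Karbasi [22] require weak total influences. A width bound allows strong influences along the tree.

The closest result on width is that of Bordewich and Kang [6], who proved polynomial mixing of single-element dynamics for subset expansions on graphs, hypergraphs, and matroids of bounded width. The degree of their polynomial grows with the width. Hliněný [14] computed the Tutte polynomial exactly at bounded branch-width, for matroids represented over a fixed finite field. When $x,y>1$ and $(x-1)(y-1)\le1$, it can be approximated for all matroids [1], so our application concerns the remaining part of the quadrant. Liu and Yin [19] recently gave a subexponential algorithm for #BIS by way of log-supermodular weights, so we do not expect a supermodular version of Theorem 3.

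Divide-and-conquer sequential Monte Carlo is due to Lindsten et al. [18]. Kuntz et al. [15] established its unbiasedness and limit theory, and Corenflos et al. [9] studied a version for state-space models, including a conditional variant. For sequential particle methods under mixing assumptions, linearly many particles are known to suffice for variance bounds [7] and uniform ergodicity [3, 17]. Theorem 1 gives guarantees of this kind on arbitrary trees, without any Markov structure and with the optimal exponent. Bottom-up reuse of samples also appears in approximate counting for explicitly given tree automata [4].

## 6 Conclusion

We have shown that the distance to modularity is the largest value of a connectivity function, and that inference only needs this function to be small along one tree. The resulting exponent is optimal for general set functions, and exponential dependence on branch-width remains necessary for submodular ones.

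Two questions are left open. We do not know the best constant in the exponent for submodular functions. We also do not know whether fixed-parameter inference is possible for all real-valued submodular functions when no tree is supplied. Finding a tree is unlikely to be the way, since balanced submodular cuts are hard to approximate with polynomially many queries [25].

---

# Supplementary Material

## A Connectivity and Gibbs Sampling Proofs

*Proof of Lemma 1.* Exchanging the parts of $A$ and $B$ inside $A\setminus B$ produces $A\cap B$ and $A\cup B$. Hence $\zeta_F\le\max_P\lambda_F(P)$. Any exchange preserves the union and the intersection of the two sets, so $\lambda_F(P)\le2\zeta_F$.

For the second claim, we may assume that $F$ is submodular and $F(\varnothing)=0$. For $x\subseteq P$ and $y\subseteq\bar P$, let $I(x,y):=F(x)+F(y)-F(x\cup y)$. If $x'\subseteq x''$, then $I(x'',y)-I(x',y)$ vanishes at $y=\varnothing$, and is nondecreasing in $y$ by submodularity. The same holds with the arguments exchanged. Thus $I$ is nondecreasing in each argument and nonnegative. For arbitrary $x,x',y,y'$, it follows that

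$$\begin{aligned}I(x,y)-I(x',y)&\le I(P,y)-I(x',y)\le I(P,\bar P)-I(x',\bar P),\\ I(x',y')-I(x,y')&\le I(x',\bar P).\end{aligned}$$

Adding these inequalities, and repeating with $x$ and $x'$ exchanged, bounds (1) by $I(P,\bar P)$. This value is attained at $x=P$, $y=\bar P$, $x'=y'=\varnothing$. Finally, $I(P,\bar P)\le\zeta_F$ by the definition of $\zeta_F$. $\square$

*Proof of Proposition 1.* Let $V_0\subset\dots\subset V_n$ be the prefixes of an optimal ordering. Route $A$ to $B$ through the sets $S_i=(B\cap V_i)\cup(A\setminus V_i)$, omitting repetitions, and let $S_i'=(A\cap V_i)\cup(B\setminus V_i)$.

Fix a transition that changes the $i$th element. On every path that uses it, its endpoints are $S_{i-1}$ and $S_i$. Let $S_j$ be the less likely endpoint. The stationary flow through the transition is at least $p(S_j)/(2n)$, and (1) gives

$$p(A)p(B)\le e^{\beta\,\mathrm{lw}(\lambda_F)}p(S_j)p(S_j').$$

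Given the transition, $S_j'$ determines $(A,B)$. Paths have length at most $n$, so the congestion is at most $\varrho=2n^2e^{\beta\,\mathrm{lw}(\lambda_F)}$. The first claim follows from $t_{\rm mix}(\epsilon)\le\varrho\log(1/(\epsilon p_{\min}))$; see [24] and [13, Theorem 2].

For the second claim, traverse an optimal tree depth-first, visiting the larger child first. A root-to-leaf path enters a second child at most $\log_2n$ times. Every proper prefix of the resulting ordering is therefore a disjoint union of at most $\log_2n$ nodes. Moreover, $\lambda_F$ is subadditive over disjoint sets, since the exchanges can be performed one after another. $\square$

## B Tree Sampler Proofs

**Lemma B.1.** *For any internal node $P$ of a tree of width at most $w$, any $x\subseteq P$, and any $Y\subseteq\bar P$,*

$$\pi_P(x\mid Y)\le e^{2\beta w}\,\pi_{P_1}(x_1)\,\pi_{P_2}(x_2).$$

*Proof.* For a node $Q$, sets $u,u'\subseteq Q$, and $Y'\subseteq\bar Q$, definition (1) gives $W(u\cup Y')W(u')\le e^{\beta w}W(u)W(u'\cup Y')$. Summing over $u'$ yields

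$$\pi_Q(u\mid Y')\le e^{\beta w}\pi_Q(u).\tag{3}$$

Now $\pi_P(x\mid Y)$ is the product of $\pi_{P_2}(x_2\mid Y\cup x_1)$ and the marginal probability of $x_1$ under $\pi_P(\cdot\mid Y)$. That marginal is an average of $\pi_{P_1}(x_1\mid Y\cup y)$ over $y\subseteq P_2$. Apply (3) to both factors. $\square$

*Proof of Lemma 2.* Define $h_P(x):=\mathbb E^{\mathbf S}[\hat Z_P\hat\pi_P(x)]/W(x)$ and $c_P:=\kappa_r^{|P|-1}$. We show by induction that

$$\sum_{x\subseteq P}\pi_P(x\mid Y)\,h_P(x)\le c_P\qquad\text{for all }Y\subseteq\bar P.\tag{4}$$

For $Y=\varnothing$, this reads

$$\mathbb E^{\mathbf S}[\hat Z_P]\le c_PZ_P,\tag{5}$$

which at the root is the statement of the lemma.

At a leaf, $h_P\equiv1$. At an internal node,

$$\hat Z_P\hat\pi_P(x)=\hat Z_{P_1}\hat Z_{P_2}\,\frac{g_P(x)}N\sum_{i=1}^N\mathbb 1\{X_P^i=x\}.$$

The runs in the two subtrees are independent, because the retained sets are fixed. Given these runs, a free slot contains $x$ with probability $\hat\pi_{P_1}(x_1)\hat\pi_{P_2}(x_2)$. Hence

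$$h_P(x)=\Big(1-\frac rN\Big)h_{P_1}(x_1)h_{P_2}(x_2)+\frac1N\sum_{i=1}^r\mathbb 1\{x=S_i\cap P\}\,\frac{\mathbb E^{\mathbf S}[\hat Z_{P_1}]\,\mathbb E^{\mathbf S}[\hat Z_{P_2}]}{W(x_1)W(x_2)}.\tag{6}$$

We average (6) over $x\sim\pi_P(\cdot\mid Y)$.

For the first term, the law of $x_1$ given $x_2$ is $\pi_{P_1}(\cdot\mid Y\cup x_2)$. By (4) for $P_1$, the mean of $h_{P_1}h_{P_2}$ is at most $c_{P_1}$ times the mean of $h_{P_2}$. Conditioning on $x_1$ and using (4) for $P_2$ bounds the latter mean by $c_{P_2}$.

For the second term, (5) bounds the fraction by $c_{P_1}c_{P_2}/(\pi_{P_1}(x_1)\pi_{P_2}(x_2))$. By Lemma B.1, each retained slot therefore contributes at most $c_{P_1}c_{P_2}e^{2\beta w}/N$ to the average.

The total is at most $(1-r/N+re^{2\beta w}/N)\,c_{P_1}c_{P_2}=c_P$. $\square$

The returned set comes from a slot at the root. If that slot is free, it was filled by one draw from each child, and we can continue tracing these draws downwards. Let $E_S$ be the event that $S$ is returned and that this trace meets only free slots. The next lemma is the tree version of the change of measure in [2, 3].

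**Lemma B.2.** *Let $r<N$, and let $\Phi\ge0$ be a function of the multisets of sets stored at the internal nodes. Then*

$$\mathbb E^{\mathbf S}[\hat Z\,\mathbb 1_{E_S}\,\Phi]=(1-r/N)^{n-1}\,W(S)\,\mathbb E^{(\mathbf S,S)}[\Phi].$$

*Proof.* On $E_S$, the trace consists of one free slot $k_P$ at each internal node $P$, and this slot contains $S\cap P$. Fix the slots $(k_P)$, and consider a complete history of draws with this trace. Its probability is a product with one factor per draw. The factors for the final draw and for the draws that fill the slots $k_P$ multiply to

$$\prod_{P\text{ internal}}\frac{g_P(S\cap P)}{\sum_ig_P(X_P^i)}\ \prod_{v\in V}\frac{W(S\cap\{v\})}{Z_{\{v\}}}=\frac{W(S)}{N^{n-1}\hat Z},$$

since the numerators telescope. The remaining factors are exactly the probability of the remaining draws in a run where each slot $k_P$ is also prescribed to hold $S\cap P$. The law of the multisets in such a run does not depend on the positions of the prescribed slots.

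Each choice of $(k_P)$ thus contributes $N^{-(n-1)}W(S)\,\mathbb E^{(\mathbf S,S)}[\Phi]$, and there are $(N-r)^{n-1}$ choices. $\square$

*Proof of Theorem 1.* For $r=0$, Lemma B.2 becomes

$$\mathbb E[\hat Z\,\hat\pi_V(S)\,\Phi]=W(S)\,\mathbb E^{S}[\Phi].\tag{7}$$

(a) Taking $\Phi=\hat\pi_V(S')$ in (7) gives $W(S)K(S,S')=\mathbb E[\hat Z\hat\pi_V(S)\hat\pi_V(S')]$. This is symmetric in $S$ and $S'$, so the chain is reversible.

Next, apply Lemma B.2 with $r=1$ and $\Phi=1/\hat Z$, followed by Jensen's inequality and Lemma 2:

$$K(S,S')\ge\Big(1-\frac1N\Big)^{n-1}W(S')\,\mathbb E^{(S,S')}[1/\hat Z]\ge\Big(\frac{1-1/N}{\kappa_2}\Big)^{n-1}p(S').$$

By the choice of $N$,

$$\frac{\kappa_2}{1-1/N}=1+\frac{2e^{2\beta w}-1}{N-1}\le1+\frac1n.$$

Hence $K(S,S')\ge p(S')/e$, and the distance to stationarity after $t$ steps is at most $(1-1/e)^t$.

(b) Summing (7) over $S$ with $\Phi=1$ gives $\mathbb E[\hat Z]=Z$. With $\Phi=\hat Z$, Lemma 2 gives

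$$\mathbb E[\hat Z^2]\le\kappa_1^{n-1}Z^2\le e^{\epsilon^2/8}Z^2\le(1+\epsilon^2/4)Z^2.$$

Chebyshev's inequality completes the proof. $\square$

The following lemma is the argument of Oum and Seymour [21], which we include in the form we need.

**Lemma B.3.** *Let $\lambda$ be an integer-valued connectivity function of branch-width $w$.*

*(a) A tree of width at most $4w$ can be found in time $2^{\mathcal O(w)}\operatorname{poly}(n)$.*

*(b) If $\lambda$ is unit and $w\ge2$, there is a well-linked set of size $w-1$.*

*Proof.* We first describe how to split a set $B$. For $Q\subseteq\bar B$, let $\rho(Q):=\min_{Q\subseteq Q'\subseteq\bar B}\lambda(Q')$. This function is normalized, monotone, and submodular, and can be evaluated by submodular minimization. The greedy algorithm [23] applied to $\rho$ gives an integer vector $z\ge0$, supported on $\bar B$, with $z(V)=\lambda(B)$ and $z(Q)\le\lambda(Q)$ for all $Q\subseteq\bar B$. Suppose that a set $C$ satisfies

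$$\lambda(C)<\min\{z(C),z(\bar C)\}.\tag{8}$$

Then $\lambda(B\cup C)=\lambda(\bar B\setminus C)\ge z(\bar C)>\lambda(C)$, and submodularity gives $\lambda(B\cap C)<\lambda(B)$. Symmetrically, $\lambda(B\setminus C)<\lambda(B)$. Neither part equals $B$, so both are nonempty.

(a) Given $k\ge w$, we split recursively from $V$, maintaining $\lambda(B)\le4k$. Singletons have value at most $k$, so if $\lambda(B)\le3k$ we may split off any element.

Otherwise, every entry of $z$ is at most $k<z(V)/3$. In an optimal tree, descend into the child of larger $z$-weight until the weight is first at most $2z(V)/3$. The node reached and its complement both have weight at least $z(V)/3>k$, so this node satisfies (8). We can find a set satisfying (8) by trying each of the at most $2^{4k}$ possible intersections with the support of $z$, and minimizing $\lambda$ subject to it. Since $w$ is unknown, we try $k=0,1,\dots$ until a tree of width at most $4k$ is produced.

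(b) Suppose that no well-linked set has size $k=w-1$. We split recursively, maintaining $\lambda(B)\le k$. If $\lambda(B)<k$, split off any element. If $\lambda(B)=k$, then $z$ is the indicator of a set of size $k$. That set is not well-linked, which provides a $C$ satisfying (8). The result is a tree of width at most $w-1$, a contradiction. $\square$

*Proof of Corollary 1.* Part (a) follows from Lemma 1, Lemma B.3(a), and Theorem 1.

For (b), expand each maximum into its level sets. Up to a modular term, this gives $F(S)=\pm\sum_{j=1}^Jb_j\mathbb 1\{S\cap A_j\ne\varnothing\}$, with $J\le nL$, $b_j\ge0$, and $|A_j|\ge2$. We may assume $J\ge1$. Say that $P$ *cuts* $A_j$ if $A_j$ meets both $P$ and $\bar P$. By Lemma 1, $\lambda_F(P)$ is the sum of the $b_j$ over the sets cut by $P$.

Define $\lambda'$ in the same way, using the weights $d_j=\lfloor J\beta b_j\rfloor$. Then

$$J\beta\lambda_F-J\le\lambda'\le J\beta\lambda_F.\tag{9}$$

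Form a graph $H$ with $d_j$ vertices for each $j$. For each $v\in V$, join all vertices belonging to indices $j$ with $v\in A_j$ into a clique $H_v$. Since $b_j\le w$, the graph has at most $J^2\beta w$ vertices. If it is empty, then by (9) any tree has width at most $1/\beta$, and we are done.

An optimal tree on $V$ gives a tree decomposition of $H$. Put $H_v$ at leaf $v$, and at an internal node put the vertices of all sets cut by one of its children. Each vertex of index $j$ then occupies exactly the subtree connecting the leaves in $A_j$. The bags have size at most $2J\beta w$.

Feige et al. [11] give a polynomial-time algorithm that, for a graph of treewidth $k$, finds a tree decomposition of width $\mathcal O(k\sqrt{\log(k+2)})$. We thus obtain bags of size at most $b=\mathcal O\big(J\beta w\sqrt{\log(2+J\beta w)}\big)$.

To convert back, root this decomposition, and attach each $H_v$ as a new leaf to a bag containing it. Duplicate bags to make the tree binary, delete branches without new leaves, and suppress nodes with one child. Each node $P$ of the resulting tree on $V$ consists of the new leaves below some bag. That bag contains the vertices of every set cut by $P$, so $\lambda'(P)\le b$.

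By (9) and the AM–GM inequality, the width $w'$ of this tree satisfies

$$\beta w'\le1+b/J\le1+\mathcal O(\beta^2w^2)+\log(2+J\beta w).$$

Theorem 1 now gives the claim. $\square$

## C Lower Bound Proofs

**Lemma C.1.** *Suppose that a class contains a fixed function $F_0$ and every realization of a random function $F_1$, with partition functions $Z_0$ and $Z_1$. Suppose also that $Z_1\ge10Z_0$ always, and that $\mathbb P[F_1(S)\ne F_0(S)]\le\eta$ for each $S$. Then inference on the class requires at least $1/(3\eta)-1$ queries.*

*Proof.* Let $D=\{S:F_1(S)\ne F_0(S)\}$. Run a $q$-query algorithm on both functions with the same random bits. The runs coincide unless a query of the run on $F_0$ lies in $D$, which has probability at most $q\eta$.

An estimator must give different answers with probability at least $1/3$, so $q\eta\ge1/3$. A sampler run on $F_1$ returns a set in $D$ with probability at most $(q+1)\eta$. The model defined by $F_1$ gives $D$ mass at least $1-Z_0/Z_1\ge0.9$, so $(q+1)\eta\ge0.9-1/3>1/3$. $\square$

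*Proof of Theorem 2.* We use the following fact. A product of a $\{0,1\}$-valued function of $S\cap P$ and a $\{0,1\}$-valued function of $S\setminus P$ has connectivity at most $1$ at $P$, because the expression in (1) factors into two differences.

(a) Let $t=\lfloor\beta w/\log2\rfloor-2$ and $n=t^2$. Partition $V$ into $t$ blocks $V_i$ of size $t$, and let $T$ be any tree having all blocks as nodes. Choose independent uniformly random keys $A_i\subseteq V_i$, and put $a_i=\mathbb 1\{S\cap V_i=A_i\}$. Define

$$F_0=0,\qquad F_1(S)=w\Big(\sum_{i=1}^ta_i-1\Big)_+.$$

Each node $P$ is a union of blocks or is contained in one block. In the first case, write

$$F_1/w=\sum_ia_i-1+\prod_i(1-a_i).$$

In the second case, with $P\subseteq V_i$ and $\sigma=\sum_{j\ne i}a_j$, write

$$F_1/w=(\sigma-1)_++a_i\,\mathbb 1\{\sigma\ge1\}.$$

In both expressions, the last term is a product of the kind described above, and every other term depends on only one side of the cut. Hence $T$ has width at most $w$.

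Since $2^{t+2}\le e^{\beta w}<2^{t+3}$, the union of the keys alone gives

$$Z_1/Z_0\ge2^{(t+2)(t-1)-t^2}=2^{t-2}\ge10.$$

A fixed set distinguishes $F_1$ from $F_0$ only if it matches two keys, so we can take $\eta=\binom t2 4^{-t}\le32ne^{-2\beta w}$. Lemma C.1 gives the claim.

(b) Let $n=\lfloor\beta w/\log2\rfloor-4$, $F_0=0$, and $F_1(S)=w\mathbb 1\{S=A\}$ for a uniformly random $A$. Every cut has connectivity at most $w$. We have $Z_1/Z_0\ge16$ and $\eta=2^{-n}\le32e^{-\beta w}$, so Lemma C.1 applies. $\square$

*Proof of Theorem 3.* Subsets of well-linked sets are well-linked. By Lemma B.3(b), there is therefore a well-linked set $U$ whose size $k\ge\mathrm{bw}(\lambda)-4$ is divisible by $4$.

Let $\phi(x)=-\frac14\sqrt{1+x^2}$. Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$ such that $\chi(0)=1$, $\chi$ vanishes outside $[-1,1]$, $\psi=0$ on $(-\infty,1]$, and $\psi=1$ on $[2,\infty)$. We have $|\phi'|\le1/4$ and $\phi''<0$ everywhere, and $\phi''\le-1/12$ on $[-1,1]$. Hence, for a small absolute constant $\alpha>0$, the function $\Theta(x,y)=\phi(x)+\alpha\chi(x)\psi(y)$ satisfies

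$$|(\partial_x+s\partial_y)\Theta|\le\tfrac12,\qquad(\partial_x+s\partial_y)(\partial_x+s'\partial_y)\Theta\le0\qquad\text{for all }s,s'\in\{\pm1\}.\tag{10}$$

Let $d=\lfloor k\min\{\alpha\beta/32,\,1/8\}\rfloor$, and let $(A,B)$ be a uniformly random bisection of $U$. Define

$$x=\frac{|S\cap U|-k/2}d,\qquad y=\frac{|S\cap A|-|S\cap B|}d,\qquad F_0(S)=d\,\phi(x),\qquad F_1(S)=d\,\Theta(x,y).$$

Adding an element of $U$ moves $(x,y)$ by $(1,\pm1)/d$, and other elements have no effect. Integrating (10) shows that $F_1$ is submodular with marginal gains in $[-1/2,1/2]$. The same holds for $F_0$. For either function, Lemma 1 gives

$$\lambda_F(P)\le|F(P)-F(\varnothing)|+|F(V)-F(\bar P)|\le|U\cap P|.$$

By symmetry and (2), $\lambda_F\le\lambda$, so both functions belong to the class.

Elements outside $U$ multiply $Z_0$ and $Z_1$ by the same factor, and we ignore them. Then $Z_0\le2^ke^{-\beta d/4}$. The sets with $k/4+d$ elements in $A$ and $k/4-d$ elements in $B$ have $(x,y)=(0,2)$. By the entropy bound for binomial coefficients, their number is

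$$\binom{k/2}{k/4+d}^2\ge2^k\,e^{-16d^2/k}/k^2.$$

It follows that

$$Z_1/Z_0\ge e^{\alpha\beta d-16d^2/k}/k^2\ge e^{\alpha\beta d/2}/k^2,$$

which is at least $10$ once $k$ is large in terms of $\beta$.

Finally, $F_1(S)\ne F_0(S)$ requires $|S\cap A|-|S\cap B|>d$. For fixed $S$, Hoeffding's inequality for sampling without replacement bounds the probability of this event by $e^{-d^2/(2k)}=e^{-\Omega_\beta(k)}$. Lemma C.1 completes the proof. $\square$

*Proof of Theorem 4.* Assume $F(\varnothing)=0$, and let $G=-F$. We identify modular functions vanishing on $\varnothing$ with vectors. For a normalized submodular function $G$, its base polytope is

$$\mathcal B(G)=\{m:\ m(V)=G(V),\ m(P)\le G(P)\text{ for all }P\}.$$

The base polytope of a sum of such functions is the Minkowski sum of their base polytopes [23]. By Lemma 1, $\lambda_F=G+G^*$, where $G^*(P)=G(\bar P)-G(V)$. Since $\mathcal B(G^*)=-\mathcal B(G)$, we have $\mathcal B(\lambda_F)=\mathcal B(G)-\mathcal B(G)$.

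By Lemma B.3(b), there is a well-linked set $U$ of even size $k\ge w/2$. Let $z$ equal $+1$ on a uniformly random half of $U$, $-1$ on the other half, and $0$ elsewhere. By (2), $z\in\mathcal B(\lambda_F)$, so $z=m_z'-m_z''$ for some $m_z',m_z''\in\mathcal B(G)$. For every $S$,

$$G(S)\ge\max\{m_z'(S),m_z''(S)\}=\tfrac12\big(m_z'(S)+m_z''(S)\big)+\tfrac12|z(S)|.$$

Put $m=\frac12\mathbb E[m_z'+m_z'']$. Then $F+m$ vanishes at $\varnothing$ and at $V$, and $(F+m)(S)\le-\frac12\mathbb E|z(S)|$ for all $S$.

Let $\mathcal M=\{S:|S\cap U|=k/2\}$. For $S\in\mathcal M$, the integer-valued variable $z(S)$ is not identically zero, and its point masses are $\binom{k/2}{i}^2/\binom k{k/2}=\mathcal O(k^{-1/2})$. Hence $\mathbb E|z(S)|=\Omega(\sqrt k)$, and $F+m\le-c\sqrt w$ on $\mathcal M$ for an absolute constant $c>0$.

One of the families $\{|S\cap U|<k/2\}$ and $\{|S\cap U|>k/2\}$ has probability at most $1/2$. This family contains a set of weight $1$, namely $\varnothing$ or $V$, and the Gibbs sampler can leave it only by entering $\mathcal M$. Its bottleneck ratio $\Psi$, the stationary flow out of it divided by its mass, is therefore at most $2^ne^{-c\beta\sqrt w}$. The result follows from $t_{\rm mix}(1/4)\ge1/(4\Psi)$ [16, Chapter 7]. $\square$
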